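# HOW MUCH BIAS CAN A DIRECTION CONSTRAINT ABSORB? SHARP THRESHOLDS AT TWO AND FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A direction-constrained compressor makes errors whose signs follow a reference vector, and its relative squared error $\omega$ may exceed one. We ask how a server should choose the references, and how large an $\omega$ the best choice tolerates. For smooth nonconvex problems with homogeneous data, the answer has two sharp thresholds. Below $\omega=2$, alternating between two opposite references gives a dimension-free $O(1/T)$ rate, and no sign predictor improves on it by more than a constant factor in high dimension. Between 2 and 4, the optimal number of rounds is $2^{(1-H(\omega/4)+o(1))d}$, where $H$ is the binary entropy. Above 4, it is $(1/\epsilon)^{\Theta(d)}$, as for grid search. With gradient dissimilarity $\zeta$, the same thresholds give two exact error floors, $\omega\zeta^2/(2-\omega)$ and $\omega\zeta^2/(4-\omega)$. Error feedback removes the threshold at 4 but leaves the one at 2, and changes the exponent between them to exactly $1-H(1/\omega)$.

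## 1 INTRODUCTION

Gradient compression lowers the cost of training a model on many nodes. We study it for the problem

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where node $i$ holds a smooth, possibly nonconvex loss $f_i$.

The theory of biased compression rests on contractivity: the squared error is at most $\omega<1$ times the squared norm of the input. Compressed gradient descent then drives the squared gradient norm down to $\omega\zeta^2/(1-\omega)$, where $\zeta$ measures heterogeneity (Ajalloeian & Stich, 2020). Error feedback (EF) removes this floor (Karimireddy et al., 2019; Richtárik et al., 2021), and Huang et al. (2022) prove lower bounds for the contractive class. Extensions cover compressors that become contractive after rescaling, possibly only locally or up to an additive error (Condat et al., 2022; Wang et al., 2026).

Anonymous (2026) proposes to drop contractivity and constrain the *sign* of each error instead. Related control of rounding errors appears in Xia et al. (2022). If the reference is the true global gradient (ACTION), every $\omega$ is admissible, but that reference is unavailable. The implementable variant, L-ACTION, uses the signs of the previous aggregate. Its guarantee assumes that the aggregates have nearly correct signs along the whole trajectory, and better sign prediction is left as future work.

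We ask what the best possible choice of references can guarantee without such an assumption. Write $K=L\Delta/\epsilon^2$ for the order of the uncompressed complexity and $\bar\omega=\omega(1+\zeta^2/\epsilon^2)$ for the effective error level. Table 1 gives the answer.

**Table 1:** Rounds needed for $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. The theorems give the precise parameter ranges, and $K'=K+\log(2+\zeta/\epsilon)$.

| Error level | Without EF (level $\bar\omega$) | With EF (level $\omega$) |
|---|---|---|
| below 2 | $\Theta(K/(2-\bar\omega))$ | $O(K'/(2-\omega))$ |
| equal to 2 | $\tilde\Theta(K\sqrt d)$ | at most $K'\,\mathrm{poly}(d)$ |
| between 2 and 4 | $2^{(1-H(\bar\omega/4)+o(1))d}$ | $2^{(1-H(1/\omega)+o(1))d}$ |
| above 4 | $K^{\Omega(d)}$, and infinite if $\omega\le2$ | between $2^{\Omega(d)}$ and $K'2^{O(d)}$ |

Our contributions are:

- **An optimal reference rule.** Alternating references needs no state at the nodes. It doubles the admissible range of $\omega$ and lowers the floor from $\omega\zeta^2/(1-\omega)$ to $\omega\zeta^2/(2-\omega)$. Lagged references give neither improvement in the worst case.
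- **Sharp limits on all reference rules.** Our lower bounds hold for every randomized adaptive server, with no linear-span assumption. Between the thresholds, references taken from a covering code attain the exact exponent.
- **The value of error feedback.** No linear EF scheme is dimension-free above $\omega=2$, even on an isotropic quadratic. We also determine its exact exponent for $2<\omega<4$.

## 2 THEORETICAL RESULTS FOR DIRECTION-CONSTRAINED COMPRESSION

We use the usual assumptions for this setting.

**Assumption 1 (Smoothness and Initial Gap).** *Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2 (Gradient Dissimilarity).** *$\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.*

The compressor class is that of Anonymous (2026). A zero entry in a reference only removes a constraint, so we take references in $\{\pm1\}^d$.

**Definition 1 (Direction-Constrained Compressor).** *A vector $g$ is a legal reply to the input $v\in\mathbb R^d$ and reference $y\in\{\pm1\}^d$ if*

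$$y_j(g_j-v_j)\ge0\ \text{ for all } j,\qquad \|g-v\|^2\le\omega\|v\|^2.\tag{2}$$

*A compressor is any rule that gives legal replies. It may depend on all instructions issued so far.*

**Definition 2 (Direct Protocol).** *In each round, the server sends each node $i$ a point $x_i$ and a reference $y_i$, chosen from past replies and a random seed. The node returns the compression of $\nabla f_i(x_i)$. Finally the server outputs a point $\hat x$. We denote by $T^\star$ the least number of rounds in which some direct protocol guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ for all compressors and all problems satisfying Assumptions 1–2.*

**Remark 1 (Scope).** Definition 2 allows any sign predictor built from communicated information, with unlimited memory and computation. It excludes references that a node chooses from its private data. We count rounds rather than bits, and the lower bounds concern the worst compressor in the class.

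Throughout, $n\ge2$, $d\ge3$, $\omega>0$ and $K\ge8$. We write $I(\theta)=1-H(\theta)$, with entropy in bits. Proofs are in the appendix.

### 2.1 Descent Analysis with Gradient Boxes

For any $g$, smoothness gives the following inequality (Li et al., 2021, Lemma 2, with step $1/L$):

$$f(x-g/L)\le f(x)-\tfrac1{2L}\big(\|\nabla f(x)\|^2-\|g-\nabla f(x)\|^2\big).\tag{3}$$

It therefore suffices to estimate local gradients. Say that an estimation rule has *gain* $\beta$ if, for every input $v$ and every compressor, its output satisfies $\mathbb E\|\hat v-v\|^2\le(\omega/\beta)\|v\|^2$. A single reply has gain 1.

**Lemma 1 (From Gain to Convergence).** *Run $S$ steps of Algorithm 1 with an $N$-round rule of gain $\beta>\omega$. Then*

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\beta L\Delta}{(\beta-\omega)S}+\frac{\omega\zeta^2}{\beta-\omega}.$$

*In particular, $T^\star\le N\lceil2\beta K/(\beta-\bar\omega)\rceil$ whenever $\beta>\bar\omega$.*

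Each coordinate of a reply is an upper or a lower bound on $v_j$. Keeping the tightest bounds gives a box $l\le v\le u$, as in interval arithmetic (Moore, 1966). Let $m=(u+l)/2$ and $h=(u-l)/2$. Since $|m_j-v_j|\le h_j$,

$$P:=\|u-v\|^2+\|v-l\|^2=2\|h\|^2+2\|m-v\|^2\ge4\|m-v\|^2.\tag{4}$$

### 2.2 Below Two: Alternating References

The references $\mathbf 1$ and $-\mathbf 1$ give a box with $P\le2\omega\|v\|^2$. By (4), its midpoint has gain 2, and Lemma 1 yields our first result.

**Theorem 1 (Convergence with Alternating References).** *Let $\omega<2$ and let $T$ be even. With the two-round midpoint rule, $T$ rounds of Algorithm 1 give*

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{8L\Delta}{(2-\omega)T}+\frac{\omega\zeta^2}{2-\omega}.$$

**Remark 2 (Comparison with Rescaling).** The compressor $g_j=y_j\max\{y_jv_j,0\}$ has $\omega=1$ and sends $v=-y$ to zero. No rescaling makes it contractive, yet Theorem 1 applies to it.

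Randomizing the references adds a little gain.

**Lemma 2 (Randomized References).** *There is a four-round rule with gain $2+1/(4\sqrt d)$.*

These rules make no attempt to predict signs, and prediction cannot do substantially better.

**Theorem 2 (Complexity up to Two).** *There are absolute constants $c,C>0$ such that, for $\bar\omega\le2$ and $\Lambda=\ln(nd)$,*

$$\left\lfloor c\min\left\{\frac{K}{2-\bar\omega+\sqrt{\Lambda/d}},\ \frac d\Lambda\right\}\right\rfloor\le T^\star\le\frac{CK}{2-\bar\omega+1/\sqrt d}.$$

Thus $\sup_dT^\star=\Theta(K/(2-\bar\omega))$ below the threshold. At $\bar\omega=2$, the complexity is of order $K\sqrt d$ up to a factor $\sqrt\Lambda$, provided $K\le\sqrt{d/\Lambda}$.

### 2.3 Between Two and Four: Coded References

A reference is informative when it points toward the far side of the box in most coordinates. The server does not know that side, so it must cover all possibilities.

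**Definition 3 (Reference Code).** *A set $\mathcal Y\subseteq\{\pm1\}^d$ is a $\theta$-code if, for every $s\in\{\pm1\}^d$, some distribution on $\mathcal Y$ satisfies $\Pr(y_j=s_j)=\theta$ for all $j$.*

**Lemma 3 (Gain and Size of Codes).** *(a) Querying every reference of a $\theta$-code, with $1/2\le\theta<1$, and returning the midpoint has gain $4\theta$.*

*(b) Fix $\theta_0\in[1/2,1)$. For all large $d$, there is a $(\theta_0+1/d)$-code of size at most $Cd^42^{I(\theta_0)d}$, where $C$ depends only on $\theta_0$.*

Part (b) adapts the random construction of covering codes (Cohen et al., 1997). Entropy also governs convex hulls of random sign vectors in Dyer et al. (1992). Although these references are nonadaptive, their exponent is optimal.

**Theorem 3 (Exact Exponent).** *Fix $\bar\omega\in(2,4)$. There is a constant $C$, depending only on $\bar\omega$, such that for all $d\ge C$,*

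$$\frac1{nK}\,2^{(I(\bar\omega/4)-C/K)(d-2)}\le T^\star\le CKd^5\,2^{I(\bar\omega/4)d}.$$

*Hence $d^{-1}\log_2T^\star\to1-H(\bar\omega/4)$ as $d,K\to\infty$ with $\log(nK)=o(d)$.*

### 2.4 Above Four: Exhaustive Search or Failure

For $\bar\omega<4$, the upper bounds are linear in $K$. Past 4, the exponent of $K$ grows with the dimension.

**Theorem 4 (Complexity above Four).** *Let $\bar\omega>4$.*

*(a) $T^\star\ge\frac1{nK}\big(\tfrac13(K/4)^{1-4/\bar\omega}\big)^{d-2}$.*

*(b) If $\zeta=0$, then $T^\star\le2(33\,\omega K)^d$.*

*(c) If $\omega\le2$ and $K\ge4\bar\omega/(\bar\omega-4)$, then $T^\star=\infty$.*

**Remark 3 (Two Exact Floors).** The thresholds also matter for contractive compressors. Fix $\omega<2$ and $\zeta>0$, and let $K$ be large. Every target $\epsilon^2>\omega\zeta^2/(2-\omega)$ can be reached in a dimension-free number of rounds. Targets strictly between $\omega\zeta^2/(4-\omega)$ and that value take exponentially many rounds. Targets below $\omega\zeta^2/(4-\omega)$ cannot be guaranteed at all.

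The lower bounds in Theorems 3 and 4 use one deterministic, time-invariant compressor, which may be disclosed to the server.

## 3 DIRECTION-CONSTRAINED COMPRESSORS WITH ERROR FEEDBACK

Direction constraints were proposed as a substitute for EF. We now allow both together.

**Definition 4 (Feedback Protocol).** *A feedback protocol is defined as in Definition 2, except that in round $t$ node $i$ compresses $\sum_{k\le t}\lambda_k\nabla f_i(x_i^k)-c$. The server chooses the scalars $\lambda_k$ and the vector $c$ afresh for each node and round. The corresponding complexity is $T^\star_{\rm EF}$.*

This includes classical EF, EF21 and their momentum variants with exact local gradients.

**Theorem 5 (Complexity with Error Feedback).** *Let $K'=K+\log(2+\zeta/\epsilon)$. Below, $C$ is absolute and $C_\omega$ depends only on $\omega$.*

*(a) If $\omega<2$, then $T^\star_{\rm EF}\le CK'/(2-\omega)$.*

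*(b) If $2\le\omega<4$ and $d\ge C_\omega$, then $T^\star_{\rm EF}\le C_\omega K'd^5\,2^{I(1/\omega)d}$.*

*(c) For every $\omega$, $T^\star_{\rm EF}\le C_\omega K'\lceil\sqrt{2\omega}\,\rceil^d$.*

*(d) If $\omega>2$, then $T^\star_{\rm EF}\ge2^{I(1/\omega)d}/(4n)$. This holds even when every node has the same loss $\frac L2\|x-x^\star\|^2$.*

For example, at $\omega=3$ and $\zeta=0$, feedback lowers the complexity from about $2^{0.189d}$ to about $2^{0.082d}$. The optimal scheme couples the shift $c$ to the reference (Algorithm 2).

## 4 EXAMPLES

**Lagged references.** L-ACTION starts from the zero reference, updates $x^{t+1}=x^t-\eta_tg^t$ with the aggregate $g^t$, and uses $\operatorname{sign}(g^t)$ as the next reference. By Lemma 1 with $\beta=1$, it succeeds for $\bar\omega<1$, as does every other reference rule. Its worst-case range goes no further.

**Proposition 1 (Threshold of L-ACTION).** *For every $\bar\omega>1$, there are a convex problem and a compressor on which L-ACTION, started at zero, has $\|\nabla f(x^t)\|>\epsilon$ for all $t$ and all positive step sizes.*

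In this example the aggregate has the wrong sign. It therefore lies outside the sign-consistency hypothesis of Anonymous (2026, Theorem 2), and shows that this hypothesis does not follow from Assumptions 1–2.

**Directed rounding.** Our hard compressors echo the reference back to the server. The quantizer DC-Q of Anonymous (2026) can do the same. With $b$ bits and $R=2^{b-1}-1$, it rounds in the reference direction on a grid of step $\|v\|_\infty/R$. Take two nodes with

$$f_{1,2}(x)=\phi(x_1)\pm(x_1/2+Rx_2),\qquad|\phi'|<1/2.$$

The grid step is 1, and the first gradient coordinates lie in $(0,1)$ and $(-1,0)$. The first coordinate of the aggregate is therefore $y_1/2$, whatever $\phi$ is.

For $\phi(t)=\frac14\sqrt{1+(t+1)^2}$ and $x^0=0$, the initial nearest rounding also gives $1/2$. L-ACTION then repeats this value forever, so $f(x^t)\to\infty$ at every bit-width and every constant step size.

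## 5 CONCLUSION

When references must be computed from communicated information, a direction constraint raises the tolerable error level from 1 to 2 at dimension-free cost, and to 4 at exponential cost. Alternation and covering codes are optimal in these two ranges. Error feedback changes the exponent but not the first threshold.

We have not determined the complexity exactly at $\bar\omega=4$, the exact exponents above 4, or whether the logarithm in Theorem 2 is needed.

## A NOTATIONS

For a box $[l,u]$ containing $v$, we use the following symbols.

| Notation | Description |
|---|---|
| $m$, $h$, $P$ | Midpoint, half-width, and the potential (4) |
| $e$ | Midpoint error $m-v$ |
| $p_j\ge q_j$ | The larger and the smaller of $u_j-v_j$ and $v_j-l_j$ |
| $s_j$ | The far side: $+1$ if $p_j=u_j-v_j$, and $-1$ otherwise |

Thus $h_j=(p_j+q_j)/2$ and $e_j=s_j(p_j-q_j)/2$. The symbol $\odot$ denotes the coordinatewise product.

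## B ALGORITHMS

**Algorithm 1 (Descent with an estimation rule).**

1. Set $x^0=0$.
2. For $t=0,\dots,S-1$, apply the rule to all $\nabla f_i(x^t)$ in parallel. Average the estimates into $g^t$ and set $x^{t+1}=x^t-g^t/L$.
3. Output one of $x^0,\dots,x^{S-1}$ uniformly at random.

A *shifted query* $(c,y)$ compresses $v-c$ with reference $y$ and adds $c$ to the reply. The result $g$ obeys the sign constraints in (2), and $\|g-v\|^2\le\omega\|v-c\|^2$.

**Algorithm 2 (One feedback sweep).** The inputs are a box containing $v$ and a $\theta$-code $\mathcal Y$.

1. For each $y\in\mathcal Y$, make the shifted query with $c=m-(2\theta-1)\,y\odot h$.
2. After all queries, intersect the box with every bound received.

## C PROOF OF LEMMAS

### C.1 Proof of Lemma 1

Condition on $x^t$. Convexity of the squared norm and Assumption 2 give

$$\mathbb E\|g^t-\nabla f(x^t)\|^2\le\frac\omega{\beta n}\sum_i\|\nabla f_i(x^t)\|^2\le\frac\omega\beta\big(\|\nabla f(x^t)\|^2+\zeta^2\big).$$

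Insert this into (3) and sum over $t$ to obtain

$$(1-\omega/\beta)\,\mathbb E\|\nabla f(\hat x)\|^2\le2L\Delta/S+\omega\zeta^2/\beta.$$

This is the stated bound. It is at most $\epsilon^2$ once $S\ge2\beta K/(\beta-\bar\omega)$. ∎

### C.2 Proof of Lemma 2

Let $B=\omega\|v\|^2$. Query $\pm\mathbf 1$, so that $P\le2B$ and $\|e\|^2\le B/2$. Then draw $y$ uniformly and query $\pm y$. Mark the tightened box by primes, and output $\hat v=(m+m')/2$.

Put $w_j=(u_j-v_j)^2-(v_j-l_j)^2$. The reply $g$ to $y$ bounds one side of each coordinate, and the old box bounds the other. Hence

$$P'\le\|g-v\|^2+\sum_{y_j=1}(v_j-l_j)^2+\sum_{y_j=-1}(u_j-v_j)^2\le B+\frac P2-\frac{\langle y,w\rangle}2.$$

The same holds for $-y$, so $P'\le2B-|\langle y,w\rangle|/2$.

We have $|w_j|=p_j^2-q_j^2\ge4e_j^2$. Khintchine's inequality gives

$$\mathbb E|\langle y,w\rangle|\ge\frac{\|w\|}2\ge\frac{\|w\|_1}{2\sqrt d}\ge\frac{2\|e\|^2}{\sqrt d}.$$

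With $\delta=1/(4\sqrt d)$, inequality (4) yields $\mathbb E\|e'\|^2\le B/2-\delta\|e\|^2$. Therefore

$$\mathbb E\|\hat v-v\|^2\le\frac{(1-\delta)\|e\|^2+B/2}2\le\frac{(2-\delta)B}4\le\frac B{2+\delta}.\qquad∎$$

### C.3 Proof of Lemma 3

(a) Consider the final box. The reply $g$ to $y$ has $|g_j-v_j|\ge p_j$ whenever $y_j=s_j$. Average (2) over the distribution that Definition 3 assigns to $s$. This gives $\theta\|p\|^2\le\omega\|v\|^2$, and $\|e\|\le\|p\|/2$ completes the proof.

(b) Set $\theta=\theta_0+1/d$, $k=\lceil\theta_0d\rceil+2$ and $\delta=k/d-\theta\in[1/d,2/d]$. Let $\alpha=2^{-d}\binom dk$, and sample $N=\lceil2d^3/\alpha\rceil$ uniform sign vectors.

Fix $s$ and $j$, and let $\mathcal S_s$ be the set of sign vectors agreeing with $s$ in exactly $k$ places. For a uniform $y$, put

$$X=\mathbb 1[y\in\mathcal S_s]\,\big(\mathbb 1[y_j=s_j]-\theta\big).$$

Given $y\in\mathcal S_s$, this variable has mean $\delta$ and a range of length one. By Hoeffding's lemma,

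$$\mathbb Ee^{-4\delta X}\le1-\alpha+\alpha e^{-2\delta^2}\le e^{-\alpha\delta^2}.$$

So the sum of $X$ over the sample is nonpositive with probability at most $e^{-2d}$. Since $d2^de^{-2d}<1$, some sample $\mathcal Y$ makes this sum positive for all $s$ and $j$.

For each $s$, the average $z$ of the sampled points in $\mathcal S_s$ then satisfies $s_jz_j>2\theta-1$ for all $j$. Taking $s$ to be the sign pattern of any $w\in\mathbb R^d$ gives $\max_{y\in\mathcal Y}\langle w,y\rangle\ge(2\theta-1)\|w\|_1$. By separation, the convex hull of $\mathcal Y$ contains $(2\theta-1)[-1,1]^d$. In particular it contains every $(2\theta-1)s$, which is Definition 3.

Finally, $\alpha\ge2^{-I(k/d)d}/(d+1)$ and $I(k/d)=I(\theta_0)+O(1/d)$. ∎

### C.4 A Chain in Nearly Linear Dimension

Theorem 2 needs a function that is hard even with exact gradients. We use the chain idea of Carmon et al. (2020), hiding each link in its own small block to keep the dimension nearly linear in the length.

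Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. For $\sigma\in\{\pm1\}^{M\times b}$ and $w\in\mathbb R^{M\times b}$, set $o_0=1$ and

$$o_k=\frac1b\sum_{j=1}^b\tanh(\sigma_{kj}w_{kj}),\qquad G_t(w)=\frac{\|w\|^2}{10}-b\sum_{k=1}^t\psi(o_{k-1})(1+o_k).$$

The function $G_t$ depends only on the first $t$ rows of $\sigma$.

**Lemma 4.** *(i) $G_M$ is $\ell$-smooth for an absolute constant $\ell$, and $G_M(0)-\inf G_M\le2bM$.*

*(ii) If $o_M<1/2$, then $\|\nabla G_M(w)\|^2\ge b/252$.*

*(iii) If $o_k\le1/4$ for all $k\ge t$, then $\nabla G_M(w)=\nabla G_t(w)$.*

*Proof.* (i) We have $\|\nabla o_k\|\le b^{-1/2}$ and $\|\nabla^2o_k\|\le1/b$. So each term $b\psi(o_{k-1})(1+o_k)$ has a Hessian of norm $O(1)$. Terms with even $k$ act on disjoint blocks, as do terms with odd $k$, which proves smoothness. Also, $G_M(0)\le0$ and $G_M\ge-2bM$.

(ii) Let $k$ be the first index with $o_k<1/2$, so that $\psi(o_{k-1})=1$. Write $a_j=\sigma_{kj}w_{kj}$. Since $\psi'\ge0$,

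$$\sigma_{kj}\,\partial_{kj}G_M\le a_j/5-(1-\tanh^2a_j).$$

Because $o_k<1/2$, at least $b/7$ indices have $\tanh a_j\le3/4$. Note that $0.97<\operatorname{artanh}(3/4)<1$. If $|\tanh a_j|\le3/4$, the right side is at most $1/5-7/16$. If $\tanh a_j<-3/4$, it is at most $-0.97/5$. Both values are below $-1/6$, so $\|\nabla G_M\|^2\ge b/(7\cdot36)$.

(iii) Both $\psi$ and $\psi'$ vanish at $o_{k-1}$ for every $k>t$. ∎

## D PROOF OF THEOREMS

Replacing $f_i(x)$ by $(L/\epsilon^2)f_i(\epsilon x/L)$, we assume $L=\epsilon=1$. Then $\Delta=K$ and $\bar\omega=\omega(1+\zeta^2)$.

**Heterogeneity.** In the lower bounds of D.1, D.2 and D.4, $f$ ignores the last two coordinates $r$, and $f_i=f+\langle\nu_i,r\rangle$. The vectors $\nu_i$ are equally spaced on the circle of radius $\zeta$. They sum to zero, Assumption 2 holds, and $\|\nabla f_i\|^2=\|\nabla f\|^2+\zeta^2$.

**Ideal runs.** We draw the problem at random and run the protocol twice with the same seed: once against the compressor, and once against specified *ideal replies*. The runs coincide unless the two replies differ at some query of the ideal run. If the real output has $\mathbb E\|\nabla f(\hat x)\|^2>1$ on average over the problem, then some fixed problem defeats the protocol.

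### D.1 Proof of Theorem 2

The upper bound follows from Lemmas 1 and 2. For the lower bound, we combine a hidden quadratic with a chain. Until the chain is solved, its gradient supplies the error budget needed to hide the quadratic.

**Construction.** Set

$$\tau=\sqrt{32\Lambda/d},\qquad b=\lceil128\Lambda\rceil,\qquad\gamma=1-\frac{\bar\omega}2+2\tau,\qquad M=\left\lfloor\min\left\{\frac K{1008\,\ell\gamma},\frac d{2b}\right\}\right\rfloor.$$

It suffices to prove $T^\star\ge M$, and we may assume $M\ge1$. Then $d\ge256\Lambda$, so $\tau<1$ and $D:=d-Mb-2\ge d/4$.

Let $\mu^2=252\ell^2\gamma/b$ and $F_t(w)=\mu^2G_t(w/\mu)/\ell$. By Lemma 4, $F_M$ is 1-smooth with gap at most $504\ell\gamma M\le K/2$. Moreover, $\|\nabla F_M\|^2\ge\gamma$ when $o_M<1/2$.

Put $A^2=\bar\omega/(2+2\tau)\le1$ and $a=A/\sqrt D$. Draw $s\in\{\pm1\}^D$ and $\sigma$ uniformly and independently, and define

$$f(z,w,r)=\tfrac12\|z+as\|^2+F_M(w).$$

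Assumption 1 holds. The compressor adds $a(y_{1:D}-s)$ to the first $D$ coordinates of its input if the result is legal, and otherwise returns the input. This addition always satisfies the sign constraints.

**Good queries.** The ideal reply of node $i$ in round $t\le M-1$ is

$$\big(z+ay_{1:D},\ \nabla F_t(w),\ \nu_i\big).$$

Queries in round $t$ of the ideal run are therefore independent of $s$ and of rows $t,\dots,M$ of $\sigma$. Treat the output as a query in round $M$, with an arbitrary reference. Call a query in round $t$ *good* if

$$|\langle s,y_{1:D}\rangle|\le\tau D,\qquad|\langle s,z\rangle|\le\tau\sqrt D\,\|z\|,\qquad o_k\le1/4\ \text{ for all }k\ge t.$$

By Hoeffding's inequality, a query is bad with probability at most $4e^{-\tau^2D/2}+Me^{-b/32}\le5d(nd)^{-4}$. There are at most $nd$ queries. All are thus good with probability at least $1-5/d^2\ge1-\tau/2$.

**Conclusion.** At a good query,

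$$\|z+as\|^2\ge\|z\|^2-2A\tau\|z\|+A^2\ge A^2(1-\tau^2)\ge\bar\omega/2-\tau.$$

Adding $\gamma$ gives $\|\nabla f\|^2\ge1+\tau$. Consequently,

$$a^2\|y_{1:D}-s\|^2\le2A^2(1+\tau)=\bar\omega\le\omega\|\nabla f_i\|^2.$$

So the addition is legal, and by Lemma 4(iii) the real and ideal replies agree. Every protocol with at most $M-1$ rounds therefore has $\mathbb E\|\nabla f(\hat x)\|^2\ge(1+\tau)(1-\tau/2)>1$. ∎

### D.2 Proof of Theorems 3 and 4

**Upper bound in Theorem 3.** Lemma 3 with $\theta_0=\bar\omega/4$ gives gain $\bar\omega+4/d$. By Lemma 1, at most $\lceil2Kd\rceil$ steps are needed, each of $|\mathcal Y|$ rounds.

**Theorem 4(b).** Here $\nabla f_i=\nabla f$. Let $\delta=1/(2+2\sqrt{2\omega})$. A minimizer $x^\circ$ of $f(x)+\delta\|x\|$ satisfies $\|x^\circ\|\le K/\delta$ and $\|\nabla f(x^\circ)\|\le\delta$. The ball of radius $K/\delta$ has a $\delta$-net with at most $(1+2K/\delta^2)^d\le(33\omega K)^d$ points.

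Query $\pm\mathbf 1$ at each net point, and let $U$ be the norm of the vector $(\max\{|u_j|,|l_j|\})_j$. Then

$$\|\nabla f\|\le U\le\|\nabla f\|+\sqrt P\le(1+\sqrt{2\omega})\|\nabla f\|.$$

Some net point has $\|\nabla f\|\le2\delta$, and so $U\le1$. Output the point with the smallest $U$.

**Construction for the lower bounds.** Set $D=d-2$, $\kappa=4/K\le1/2$, $A^2=1/(1-\kappa)$ and $a=A/\sqrt D$.

Let $\phi'$ be the trapezoidal wave of period $4a/\kappa$ that alternates between equally long plateaus at $a$ and $-a$, joined by ramps of slope $\pm1$. Then $\phi$ is periodic and 1-smooth, with $\max\phi-\min\phi\le2a^2/\kappa$. With independent uniform phases $\xi_j$, define

$$f(x)=\sum_{j=1}^D\phi(x_j-\xi_j).$$

The gap is at most $2A^2/\kappa\le K$. At any fixed $x$, the variables $V_j=\partial_jf(x)/a$ are independent. Each is a uniform sign with probability $1-\kappa$ and is otherwise uniform on $[-1,1]$. In particular,

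$$\mathbb E\|\nabla f(x)\|^2=A^2(1-2\kappa/3),\qquad\|\nabla f(x)\|^2\le A^2.$$

The compressor returns $(ay_1,\dots,ay_D,v_{d-1},v_d)$ if this is legal, and otherwise returns $v$. The ideal reply is $(ay_{1:D},\nu_i)$, so the entire ideal run is independent of the phases.

Let $\pi$ bound the probability that the ideal reply to a fixed query is illegal. After $T$ rounds,

$$\mathbb E\|\nabla f(\hat x)\|^2\ge A^2(1-2\kappa/3-nT\pi).$$

This exceeds 1 when $nT\pi<\kappa/3$. Hence

$$T^\star\ge1/(nK\pi),\tag{5}$$

and $T^\star=\infty$ if $\pi=0$.

**Probability of an illegal reply.** The sign constraints hold because $|V_j|\le1$. Put $W_j=(y_j-V_j)^2+\omega(1-V_j^2)$. The norm constraint fails exactly when $D^{-1}\sum_jW_j>\omega+\omega\zeta^2(1-\kappa)$. Failure thus requires

$$\frac1D\sum_jW_j>\bar\omega(1-\kappa).\tag{6}$$

On a plateau, $W_j$ is 0 or 4 with equal probability. On a ramp, $W_j\le4+\bar\omega$. For any $\lambda>0$, Chernoff's bound lets us take

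$$\pi^{1/D}=e^{-\lambda\bar\omega(1-\kappa)}\left(\frac{1+e^{4\lambda}}2+\kappa e^{\lambda(4+\bar\omega)}\right).\tag{7}$$

**Lower bound in Theorem 3.** Let $\theta=\bar\omega/4$ and choose $e^{4\lambda}=\theta/(1-\theta)$. Then $e^{-\lambda\bar\omega}(1+e^{4\lambda})/2=2^{-I(\theta)}$. So (7) is at most

$$2^{-I(\theta)}e^{4\lambda\kappa}(1+\kappa e^{8\lambda})\le2^{-I(\theta)+C/K}.$$

Now apply (5).

**Theorem 4(a).** Choose $e^{-\lambda\bar\omega}=\kappa$. Then (7) is at most $2\kappa^{1-\kappa-4/\bar\omega}\le3\kappa^{1-4/\bar\omega}$, since $\kappa^{-\kappa}<3/2$. Again apply (5).

**Theorem 4(c).** For $\omega\le2$ and $t=|V_j|$, we have $W_j\le(1+t)(3-t)\le4$. The assumption on $K$ gives $\bar\omega(1-\kappa)\ge4$. Thus (6) never occurs, and $\pi=0$. ∎

### D.3 Proof of Theorem 5

**Reduction for (a)–(c).** Suppose an $N$-round subroutine turns any guess $c_0$ of a local gradient $v$ into an estimate within distance $\|v-c_0\|/4$ of $v$. We show that $T^\star_{\rm EF}=O(NK')$, following the EF21 argument of Richtárik et al. (2021).

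Keep estimates $g_i^t$ with average $g^t$, and let $E_t=\max_i\|g_i^t-\nabla f_i(x^t)\|$. Since $\|\nabla f_i(0)\|\le\sqrt{2K}+\zeta$, an initial $O(\log(2+\zeta))$ calls give $E_0^2\le K$.

Set $x^{t+1}=x^t-g^t$, and obtain $g_i^{t+1}$ from the guess $g_i^t$. Then

$$E_{t+1}\le\tfrac14(E_t+\|g^t\|)\le\tfrac12E_t+\tfrac14\|\nabla f(x^t)\|,$$

so $E_{t+1}^2\le\frac12E_t^2+\frac18\|\nabla f(x^t)\|^2$.

With $\Sigma=\sum_{t<S}\|\nabla f(x^t)\|^2$, summation gives $\sum_{t<S}E_t^2\le2K+\Sigma/4$. By (3), $\Sigma\le2K+\sum_{t<S}E_t^2$. Hence $\Sigma\le6K$, and a uniformly random iterate from $S=\lceil6K\rceil$ steps suffices.

Each subroutine below starts with the shifted queries $(c_0,\pm\mathbf 1)$, which give $P\le2\omega\|v-c_0\|^2$.

**(a)** By (4), replacing $c_0$ by the midpoint multiplies the squared error by at most $\omega/2$. Repeat this $\lceil6/(2-\omega)\rceil$ times.

**(b)** Let $\theta=1-1/\omega+1/d$ and $\rho=2\theta-1$. For large $d$ we have $\theta\le3/4$, and so $\rho^2\le1-\theta$. Run Algorithm 2 with the code from Lemma 3, and put

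$$Q=\sum_j\big(\theta p_j^2+(1-\theta)q_j^2\big)\ge P/2.$$

Draw $y$ from the distribution assigned to the far side $s$, so that $\mathbb Ey=\rho s$. Then

$$\begin{aligned}\mathbb E(c_j-v_j)^2&=e_j^2-2\rho^2|e_j|h_j+\rho^2h_j^2\\&=\theta(1-\theta)(p_j-q_j)^2+\rho^2q_j^2\\&\le(1-\theta)\big(\theta p_j^2+(1-\theta)q_j^2\big),\end{aligned}$$

where the last step uses $(p_j-q_j)^2\le p_j^2-q_j^2$.

Let $p_j'\le p_j$ and $q_j'\le q_j$ be the distances to the new endpoints on the same respective sides, and define $Q'$ from them. A reply errs by at least $p_j'$ if $y_j=s_j$, and by at least $q_j'$ otherwise. Therefore

$$Q'\le\omega\,\mathbb E\|c-v\|^2\le\omega(1-\theta)Q\le(1-2/d)Q.$$

No distance increases, so $P-P'\ge Q-Q'\ge P/d$. After $4d$ sweeps,

$$\|m-v\|^2\le\tfrac14e^{-4}\cdot2\omega\|v-c_0\|^2\le\|v-c_0\|^2/16.$$

Thus $N=2+4d|\mathcal Y|$, and $I(1-1/\omega)=I(1/\omega)$ gives the claim.

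**(c)** Let $R=\lceil\sqrt{2\omega}\,\rceil$. Divide the box into $R^d$ equal cells, and query $(c,\pm\mathbf 1)$ at every cell center $c$. One center has $\|v-c\|^2\le\|h\|^2/R^2\le P/(2R^2)$. Hence $P'\le\omega P/R^2\le P/2$, and $O(\log(2+\omega))$ repetitions suffice.

**(d)** Let $f_i(x)=\frac12\|x+as\|^2$, with $a=2/\sqrt d$ and $s$ a uniform sign vector. The gap is $2\le K$. Every compressor input has the form $\lambda as-c$, where the server knows $\lambda$ and $c$.

The ideal reply is $|\lambda|ay-c$, so the ideal run is independent of $s$. The compressor gives this reply when it is legal, and returns the input otherwise. The sign constraints always hold, and the reply is exact if $\lambda=0$. For $\lambda\ne0$, it is illegal exactly when $s$ lies in

$$\mathcal A=\{s:\|y'-s\|^2>\omega\|s-c'\|^2\},\qquad y'=\operatorname{sign}(\lambda)y,\quad c'=c/(\lambda a).$$

Suppose $\mathcal A$ is nonempty. Let $\mu$ be its mean and $t=\|\mu\|/\sqrt d$. Averaging the defining inequality over $\mathcal A$ gives

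$$2d(1+t)\ge2d-2\langle y',\mu\rangle>\omega\big(d-\|\mu\|^2+\|\mu-c'\|^2\big)\ge\omega d(1-t^2).$$

So $t>1-2/\omega$. The function

$$I\Big(\frac{1+t}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}$$

is convex and increasing in $t^2$. Subadditivity of entropy and Jensen's inequality now give

$$d-\log_2|\mathcal A|\ge\sum_jI\Big(\frac{1+\mu_j}2\Big)\ge d\,I\Big(\frac{1+t}2\Big)\ge d\,I(1/\omega).$$

Each ideal reply is thus illegal with probability at most $\pi=2^{-I(1/\omega)d}$.

With probability at least $1/2$, the ideal output $\tilde x$ has $\langle\tilde x,s\rangle\ge0$, and then $\|\nabla f(\tilde x)\|^2\ge4$. Consequently $\mathbb E\|\nabla f(\hat x)\|^2\ge4(1/2-nT\pi)$, which exceeds 1 if $T<1/(4n\pi)$. ∎

### D.4 Proof of Proposition 1

Since $\bar\omega>1$, continuity gives $a\in(1,2)$ and $\delta>0$ with $(a+\delta)^2\le\omega(a^2+\zeta^2)$. Let $f(x)=\phi(x_1)$, where $\phi'(t)=\max\{t,0\}-a$. This function is convex and 1-smooth, with gap $a^2/2\le K$.

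The compressor replaces $v_1$ by $\delta$ when that is legal, and otherwise returns $v$. The replacement is legal whenever $x_1\le0$ and the first reference entry is nonnegative.

Both conditions hold initially. Whenever they hold, $g_1^t=\delta$, so $x_1$ decreases and the next reference entry is $+1$. By induction, $\|\nabla f(x^t)\|=a>1$ for all $t$. Sending coordinates with a zero reference uncompressed after the first round, as L-ACTION does, never affects the first coordinate. ∎
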